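# A short convergence proof for proximal stochastic gradient methods with additional sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Prox-SAM is a variable metric proximal stochastic gradient method for regularized finite sums, in which an additional sample decides whether a step is accepted or the mini-batch is enlarged. Its main convergence theorem, due to Krklec Jerinkić, Porta, Ruggiero and Trombini, states that if the full sample is never reached, then almost surely all limit points are stationary. We give a short proof under the same hypotheses. Rotating the sample indices shows that a step which fails the acceptance test for the true objective is rejected with probability at least $1/N$, where $N$ is the number of terms. Since fewer than $N$ rejections are possible, such steps are almost surely finite in number, and the theorem follows from the convergence of a monotone sequence. The proof needs no supermartingale theorem, and no estimate or continuity property of the proximal operator. It allows additional samples of any size.

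**Keywords:** Additional sampling, Proximal stochastic gradient methods, Almost sure convergence, Finite sums

**MSC Classification:** 65K05, 90C15, 90C26

## 1 Introduction

This note concerns the regularized finite-sum problem

$$\min_{x\in\mathbb R^d}\ H_{\mathcal N}(x):=\frac1N\sum_{i=1}^N f_i(x)+R(x),\tag{1}$$

where $\mathcal N=\{1,\dots,N\}$, each $f_i:\mathbb R^d\to\mathbb R$ is continuously differentiable, and $R:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous. The $f_i$ need not be convex or have Lipschitz gradients.

### 1.1 Methods with additional sampling

Variable metric proximal gradient methods with line search are a well-established tool for (1), see [2, 3]. For large $N$ it is natural to compute their steps on a mini-batch, but progress on the mini-batch need not be progress on (1). Additional sampling, employed in [4], addresses this by testing the trial point on a second, independent sample.

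The test has been used to control the mini-batch size in trust-region methods [5], spectral gradient methods [6] and constrained methods [7, 8]. Krklec Jerinkić, Porta, Ruggiero and Trombini [1] extended it to problem (1) with the Prox-SAM algorithm. Their main result, [1, Theorem 2.1], is the almost sure stationarity of limit points when the mini-batch size stays below $N$.

### 1.2 Existing convergence proofs

The analyses in [1, 5, 7, 8] share their first two stages. They show that eventually *every possible* additional sample passes the test. They then apply this to the constant samples $(i,\dots,i)$ and obtain $N$ descent inequalities, one for each component.

From there, the proof in [1] bounds the decrease of each component model by a proximal residual, through a subgradient computation. The Robbins–Siegmund theorem [9] makes the residuals vanish. Continuity of the proximal operator and its fixed-point characterization give stationarity for each component, and convexity of the subdifferential gives it for the sum. The papers [5, 7, 8] conclude instead with Markov's inequality and the Borel–Cantelli lemma, under Lipschitz and integrability assumptions.

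### 1.3 Contributions

We prove [1, Theorem 2.1] without passing through componentwise descent. The proof has three ingredients.

(i) *A rotation of the indices.* If the test fails for the full sample, it fails for one of the $N$ rotations of any given sample. Averaging over rotations is a classical device in the spirit of Katona [10], and related averaging is used to count nonnegative partial sums (see [11] and the references there). We have not seen it applied to additional sampling.

(ii) *A count of the rejections.* The expected number of trial steps that fail the full-sample test is less than $N^2$. The idea of exploiting the limited number of rejections comes from [5, Lemma 1] and [1, Lemma 2.2]. Rejections are also counted in expectation in the complexity estimate [8, Theorem 3.5], which assumes that some component fails the test at every iteration.

(iii) *A limit taken directly in the test.* We read the test as a family of inequalities indexed by a point $y$. For fixed $y$, both sides are sample means, and the inequality passes to the limit by lower semicontinuity. Proximal residuals never appear. The limit argument is a standard one, compare [12].

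The proof also covers two situations that the algorithm permits but the argument in [1] does not treat: additional samples of unbounded size, and iterations that end before the test is made.

### 1.4 Outline of the paper

Section 2 recalls the algorithm, proves the main theorem from two elementary lemmas, and deduces the convex and strongly convex cases. Section 3 concludes. Appendix A contains the standard facts on the line search and the full-sample case, which the proof of the main theorem does not use.

### 1.5 Notations

- A *sample* $\Sigma=(i_1,\dots,i_m)$ is a nonempty list of indices in $\mathcal N$. For numbers or functions $a_1,\dots,a_N$ we put $a_\Sigma=\frac1m\sum_{l=1}^m a_{i_l}$. We set $H_\Sigma=f_\Sigma+R$.
- $\mathcal M_\mu$ is the set of symmetric matrices with spectrum in $[1/\mu,\mu]$, and $\|x\|_S^2=x^TSx$.
- For $x\in\operatorname{dom}R$, $\alpha>0$ and $S$ symmetric positive definite,
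$$q_\Sigma^{\alpha,S}(y;x)=\nabla f_\Sigma(x)^T(y-x)+\frac1{2\alpha}\|y-x\|_S^2+R(y)-R(x).$$
 Its minimizer in $y$ is the proximal gradient point $\operatorname{prox}^S_{\alpha R}(x-\alpha S^{-1}\nabla f_\Sigma(x))$. Note that $q_\Sigma^{\alpha,S}(x;x)=0$.
- A point $x\in\operatorname{dom}R$ is *stationary* for $H_\Sigma$ if $-\nabla f_\Sigma(x)\in\partial R(x)$, that is,
$$R(x)\le R(y)+\nabla f_\Sigma(x)^T(y-x)\qquad\text{for all }y\in\operatorname{dom}R.\tag{2}$$

## 2 The algorithm and its convergence analysis

### 2.1 The algorithm

We restate [1, Algorithm 1], with its mini-batch bookkeeping merged into the other steps.

---

**Algorithm 1 (Prox-SAM [1])**

The data are $x_0\in\operatorname{dom}R$, a mini-batch $\mathcal N_0\subseteq\mathcal N$ of size $N_0\ge1$, numbers $\zeta_k\ge0$, and constants $\eta,\beta\in(0,1)$, $c_{min},C_{max}>0$, $\mu\ge1$ and $0<\alpha_{min}\le\bar\alpha\le\alpha_{max}$. Iteration $k=0,1,\dots$ uses a mini-batch $\mathcal N_k$ of size $N_k$.

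**Step 1.** Select $\alpha_k\in[\alpha_{min},\alpha_{max}]$ and $S_k\in\mathcal M_\mu$.

**Step 2.** Let $x_k+d_k$ minimize $q_{\mathcal N_k}^{\alpha_k,S_k}(\cdot\,;x_k)$, and let $\Delta_k\le0$ be the minimum value. If $\Delta_k=0$, the iteration is *null*: set $x_{k+1}=x_k$, draw a new mini-batch of the same size, and end the iteration.

**Step 3.** Set $\bar x_k=x_k+t_kd_k$, where $t_k$ is the largest $t\in\{1,\beta,\beta^2,\dots\}$ with
$$H_{\mathcal N_k}(x_k+td_k)\le H_{\mathcal N_k}(x_k)+\eta t\Delta_k.$$

**Step 4.** If $N_k=N$, set $x_{k+1}=\bar x_k$, keep the full sample, and end the iteration.

**Step 5.** Draw an additional sample $\mathcal D_k$ and check, for $\Sigma=\mathcal D_k$, whether
$$H_\Sigma(\bar x_k)\le H_\Sigma(x_k)+c_{min}\,q_\Sigma^{\bar\alpha,I}(y;x_k)+C_{max}\zeta_k\qquad\text{for all }y\in\operatorname{dom}R.\tag{3}$$

- If (3) holds, the iteration is *accepted*: set $x_{k+1}=\bar x_k$ and $N_{k+1}=N_k$. Keep the mini-batch, or redraw it if it has served for a prescribed number of iterations.
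- Otherwise it is *rejected*: set $x_{k+1}=x_k$ and draw a mini-batch of size $N_{k+1}\in\{N_k+1,\dots,N\}$.

---

In [1] the test is written only at $y=\operatorname{prox}_{\bar\alpha R}(x_k-\bar\alpha\nabla f_\Sigma(x_k))$. This point minimizes the right-hand side of (3), so the two tests are the same. We have made explicit two conventions that are implicit in [1]: $R(x_0)$ is finite, and a null iteration does not move the iterate. By convexity, all $x_k$ and $\bar x_k$ lie in $\operatorname{dom}R$.

As in [1], every draw is uniform given what precedes it. Mini-batches are drawn without replacement and additional samples with replacement. The sample sizes, $\alpha_k$ and $S_k$ may depend on everything computed before they are chosen.

### 2.2 The convergence analysis

The hypotheses are those of [1].

**Assumption 1.** The series $\sum_k\zeta_k$ converges.

**Assumption 2.** The function $H_{\mathcal N}$ is bounded from below.

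The first lemma is the only fact about sampling that we need.

**Lemma 2.1.** *Let $a_1,\dots,a_N\in\mathbb R$ satisfy $a_{\mathcal N}>0$. If $\Sigma$ is a uniform sample of any fixed size, drawn with or without replacement, then $\mathbb P(a_\Sigma>0)\ge1/N$.*

*Proof.* Let $\Sigma+j$ be obtained by adding $j$ modulo $N$ to each entry of $\Sigma$. As $j$ runs from $1$ to $N$, each entry visits every index once, so $\sum_{j=1}^N a_{\Sigma+j}=Na_{\mathcal N}>0$. Hence at least one of the $N$ events $\{a_{\Sigma+j}>0\}$ always occurs. Each has probability $\mathbb P(a_\Sigma>0)$, because $\Sigma+j$ has the same law as $\Sigma$. □

The second lemma is Fermat's rule in a limiting form.

**Lemma 2.2.** *Fix $\Sigma$, $\alpha$ and $S$. Let $z_j\in\operatorname{dom}R$ converge to $z$, and suppose that $\liminf_j q_\Sigma^{\alpha,S}(y;z_j)\ge0$ for every $y\in\operatorname{dom}R$. Then $z$ is stationary for $H_\Sigma$, and $R(z_j)\to R(z)$.*

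*Proof.* Lower semicontinuity of $R$, the hypothesis and continuity of $\nabla f_\Sigma$ give, for every $y\in\operatorname{dom}R$,
$$R(z)\le\liminf_jR(z_j)\le\limsup_jR(z_j)\le R(y)+\nabla f_\Sigma(z)^T(y-z)+\frac1{2\alpha}\|y-z\|_S^2.$$
Thus $z\in\operatorname{dom}R$, and $y=z$ gives $R(z_j)\to R(z)$. Replacing $y$ by $z+t(y-z)$ with $0<t\le1$, and using convexity of $R$, we get
$$0\le t\,\big[R(y)-R(z)+\nabla f_\Sigma(z)^T(y-z)\big]+\frac{t^2}{2\alpha}\|y-z\|_S^2.$$
Divide by $t$ and let $t\downarrow0$ to obtain (2). □

We can now prove [1, Theorem 2.1]. Let $E$ be the event that $N_k<N$ for every $k$. Nothing is assumed about its probability.

**Theorem 2.1.** *Under Assumptions 1 and 2, almost surely on $E$, every limit point $x^*$ of the iterates of Algorithm 1 is stationary for $H_{\mathcal N}$. Moreover, almost surely on $E$, the values $H_{\mathcal N}(x_k)$ have a finite limit, equal to $H_{\mathcal N}(x^*)$ for every such $x^*$.*

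*Proof.* *(a) Finitely many steps fail the full-sample test.* Call iteration $k$ *bad* if it reaches Step 5 and (3) is false for $\Sigma=\mathcal N$. This is decided before $\mathcal D_k$ is drawn. Condition on a history up to that draw for which $k$ is bad, and fix a $y$ that violates (3) for $\Sigma=\mathcal N$. At this $y$, the left side of (3) minus the right side is a sample mean $a_\Sigma$ with $a_{\mathcal N}>0$. By Lemma 2.1, the iteration is rejected with conditional probability at least $1/N$. Every rejection increases the mini-batch size, so
$$\mathbb E[\#\text{ bad iterations}]=\sum_k\mathbb P(k\text{ is bad})\le N\sum_k\mathbb P(k\text{ is rejected})\le N(N-N_0).\tag{4}$$
Hence, almost surely, only finitely many iterations are bad.

*(b) The method does not stall at a nonstationary point.* If iteration $k$ is null, then $x_k$ is stationary for $H_{\mathcal N_k}$, by Lemma 2.2 with a constant sequence. If a point violates (2) for $\Sigma=\mathcal N$, then Lemma 2.1, applied at a violating $y$, shows that it violates (2) for a new mini-batch with probability at least $1/N$. Each null iteration keeps the point and draws a new mini-batch. Therefore
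$$\mathbb P\big(x_n\text{ is not stationary for }H_{\mathcal N}\text{ and iterations }n,\dots,n+j\text{ are null}\big)\le(1-1/N)^j.$$
Let $j\to\infty$ and take the union over $n$. Almost surely, if all iterations from some index on are null, then $\{x_k\}$ is eventually constant at a stationary point, and the theorem holds.

*(c) Passage to the limit.* It remains to consider an outcome in $E$ with finitely many bad iterations and infinitely many non-null ones. Rejections are finite in number. So every late iteration is either null, or accepted and not bad, in which case
$$H_{\mathcal N}(x_{k+1})-H_{\mathcal N}(x_k)-C_{max}\zeta_k\le c_{min}\,q_{\mathcal N}^{\bar\alpha,I}(y;x_k)\qquad\text{for all }y\in\operatorname{dom}R.\tag{5}$$
In both cases $H_{\mathcal N}(x_{k+1})\le H_{\mathcal N}(x_k)+C_{max}\zeta_k$, as we see by taking $y=x_k$ in (5). Thus $H_{\mathcal N}(x_k)+C_{max}\sum_{j\ge k}\zeta_j$ is eventually nonincreasing. It is bounded below, so $H_{\mathcal N}(x_k)$ converges, and the left side of (5) tends to zero.

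Let $x_{k_j}\to x^*$ with $k_j\to\infty$. Null iterations do not move the iterate, so we may advance each large $k_j$ to the first accepted iteration from $k_j$ on. Then (5) gives $\liminf_jq_{\mathcal N}^{\bar\alpha,I}(y;x_{k_j})\ge0$ for all $y\in\operatorname{dom}R$. By Lemma 2.2, $x^*$ is stationary and $H_{\mathcal N}(x_{k_j})\to H_{\mathcal N}(x^*)$. □

**Remark 2.1.** Part (b) has no counterpart in [1], whose proof treats every late iteration as reaching Step 5 and concludes that $x^*$ is stationary for each $f_i+R$. This intermediate conclusion can fail in the presence of null iterations. Take $d=1$, $N=3$, $N_0=2$, $x_0=0$ and
$$R(x)=|x|,\qquad f_1(x)=2x,\qquad f_2(x)=f_3(x)=-x.$$
Every mini-batch has slope $1/2$ or $-1$, so all iterations are null. The point $0$ is stationary for $H_{\mathcal N}=|\cdot|$, as the theorem asserts, but not for $f_1+R$.

Theorems 2.2 and 2.3 of [1] follow quickly, the latter without its hypothesis that the iterates are bounded.

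**Theorem 2.2.** *Under Assumptions 1 and 2, the following hold almost surely on $E$.*

*(i) If $H_{\mathcal N}$ is convex and $\{x_k\}$ is bounded, then $H_{\mathcal N}(x_k)\to\min H_{\mathcal N}$.*

*(ii) If $H_{\mathcal N}$ is strongly convex, then $x_k$ converges to the unique solution of (1).*

*Proof.* (i) Let $x^*$ be a limit point. By Theorem 2.1, it is stationary and $H_{\mathcal N}(x_k)\to H_{\mathcal N}(x^*)$. For $y\in\operatorname{dom}R$ and $y_t=x^*+t(y-x^*)$ with $0<t\le 1$, convexity of $H_{\mathcal N}$ and (2) give
$$H_{\mathcal N}(y)-H_{\mathcal N}(x^*)\ge\frac{H_{\mathcal N}(y_t)-H_{\mathcal N}(x^*)}t\ge\frac{f_{\mathcal N}(y_t)-f_{\mathcal N}(x^*)}t-\nabla f_{\mathcal N}(x^*)^T(y-x^*).$$
The right side tends to zero as $t\downarrow0$, so $x^*$ is a minimizer.

(ii) If $\sigma$ is the modulus of strong convexity and $x^*$ the minimizer, then $\frac\sigma2\|x_k-x^*\|^2\le H_{\mathcal N}(x_k)-H_{\mathcal N}(x^*)$. The right side is bounded by Theorem 2.1, so $\{x_k\}$ is bounded. By (i), the right side tends to zero. □

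## 3 Conclusions

The mini-batch convergence theorem for Prox-SAM rests on the counting bound (4), which does not depend on the size of the additional samples. Parts (a) and (c) of the proof use nothing about the trial point, except that it lies in $\operatorname{dom}R$ and is chosen before $\mathcal D_k$. They therefore apply unchanged to other rules for generating steps, and also to additional samples drawn without replacement. The rotation argument does rely on uniform sampling, so the weighted sums of [7, 8] would need a substitute for Lemma 2.1.

## A Auxiliary results

The arguments below are the usual ones for Armijo line searches, see [2, 3]. They show that the algorithm is well defined and that limit points are also stationary outside $E$.

### A.1 Termination of the line search

For $0<t\le1$, put
$$e_k(t)=\max_{0\le s\le t}\big(\nabla f_{\mathcal N_k}(x_k+sd_k)-\nabla f_{\mathcal N_k}(x_k)\big)^Td_k.$$
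The mean value theorem and convexity of $R$ give $H_{\mathcal N_k}(x_k+td_k)-H_{\mathcal N_k}(x_k)\le t\,(\Delta_k+e_k(t))$. Hence any $t$ that fails the condition of Step 3 satisfies
$$e_k(t)>(1-\eta)|\Delta_k|.\tag{6}$$
In Step 3 we have $\Delta_k<0$, while $e_k(t)\to0$ as $t\downarrow0$. So the line search terminates.

### A.2 The full-sample case

**Proposition A.1.** *Under Assumption 2, if $N_k=N$ for some $k$, then every limit point of $\{x_k\}$ is stationary for $H_{\mathcal N}$.*

*Proof.* Put $t_k=1$ at null iterations. For large $k$ we have $H_{\mathcal N}(x_{k+1})\le H_{\mathcal N}(x_k)+\eta t_k\Delta_k$. Hence $H_{\mathcal N}(x_k)$ converges and $t_k\Delta_k\to0$.

Let $x_k\to x^*$ along an infinite set $K$ of full-sample iterations. Then $R(x_k)=H_{\mathcal N}(x_k)-f_{\mathcal N}(x_k)$ is bounded on $K$. Being proper and convex, $R$ has an affine minorant $\ell$. From $\Delta_k\le0$ we get
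$$\frac{\|d_k\|^2}{2\mu\alpha_{max}}\le R(x_k)-\ell(x_k+d_k)-\nabla f_{\mathcal N}(x_k)^Td_k,$$
so $d_k$ is bounded on $K$.

Suppose that $\Delta_k\le-\varepsilon<0$ along an infinite subset of $K$. Along it $t_k\to0$, so (6) eventually holds with $t=t_k/\beta$. But $e_k(t_k/\beta)\to0$ by continuity of $\nabla f_{\mathcal N}$ at $x^*$, a contradiction. Thus $\Delta_k\to0$ along $K$.

Finally, for $k\in K$ and all $y$,
$$q_{\mathcal N}^{\alpha_{min}/\mu,\,I}(y;x_k)\ge q_{\mathcal N}^{\alpha_k,S_k}(y;x_k)\ge\Delta_k,$$
and Lemma 2.2 shows that $x^*$ is stationary. □
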